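# Learning on Random Balls is Sufficient for Optimizing over (All) Vertex Labelings of Hierarchical Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Maehara and NT showed that a graph parameter can be estimated from constantly many random balls exactly when it is uniformly continuous in the randomized Benjamini–Schramm topology. This criterion does not say when a global optimum, such as the maximum cut or the modularity, is continuous. We introduce *hierarchical* graph classes, defined by one inequality with no restriction on degrees or density. They include dense graphs, hyperfinite graphs, all minor-free graphs, unit ball graphs, and nearest-neighbor graphs. We prove that on every such class, balls grown from random edges determine which statistics a vertex labeling can achieve. Consequently, estimable parameters are closed under maximization over labelings. For almost regular graphs of any degree, we prove that being hierarchical is also necessary.

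## 1 Introduction

Many questions about a large network ask for the best labeling of its vertices: the largest cut, the best division into communities, or the assignment that satisfies the most constraints. Learning methods for such networks usually see only a few sampled neighborhoods.

Maehara and NT [19] modeled this situation by graph neural networks on random balls (RBS-GNNs) and identified the parameters they can estimate with the uniformly continuous ones. Their estimable examples, the triangle density and the clustering coefficient, are local averages. Global optima need not be continuous. For instance, random regular graphs and random regular bipartite graphs have the same random balls but different maximum cuts.

General positive results are known for dense graphs [18] and for hyperfinite graphs of bounded degree [9, 14, 21]. Neither covers graphs with hubs or graphs of intermediate density, which are the inputs that motivate neighbor sampling. We therefore ask: *On which graphs do random balls determine the optimum over all vertex labelings?*

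**Contributions.** We call a class *hierarchical* if its graphs have a clustering of bounded depth in which almost every edge $uv$ lies in a cluster of volume $O(d(u)d(v))$.

- If $G$ is hierarchical and $H$ is any graph with similar random balls, then every labeling of $H$ can be imitated on $G$ (Theorem 6).
- On a hierarchical class, the maximum of an estimable parameter over all labelings is estimable (Theorem 7).
- For almost regular graphs the condition is exact. If it fails, some fixed constraint satisfaction problem has a non-estimable value (Theorem 8).
- We obtain constant-query estimators for Max-Cut, every Max-2CSP, and modularity on minor-free graphs with no degree bound, and on geometric graphs of every density (Corollary 9).

Our balls start from a random edge, which is unavoidable at this generality. For minor-free graphs and for regular graphs, the estimators also work with the uniformly random roots of [19].

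## 2 Related Work

**Dense Graphs.** Constant-size samples suffice for partition problems [12] and Max-CSPs [1]. Lovász and Vesztergombi [18, Theorem 5.1] proved that estimable parameters of dense graphs are closed under maximization over colorings. Modularity of dense graphs is treated in [15].

**Bounded-Degree Graphs.** A class is hyperfinite if deleting a small fraction of the edges leaves components of bounded size. Such classes have partition oracles [13], and all their properties are testable [21]. On them, Benjamini–Schramm convergence implies local–global convergence [9, 14].

**Sparse Graphs with Hubs.** On minor-free graphs of unbounded degree, constant-query testers are known for bipartiteness [4], subgraph-freeness [5], and monotone properties [11]. See [16] for bounded degeneracy. These testers search for one small obstruction and do not estimate an optimum. For outerplanar graphs there are two-sided testers [2, 22], based on a decomposition with one hub per component. As noted in [22], that decomposition fails for the planar graph $K_{2,n}$.

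**Approximation Schemes.** Romero, Wrochna, and Živný [23] unified the polynomial-time approximation schemes for sparse and dense Max-CSPs. Their algorithm solves a linear program on the whole input. Our weighted samples are related to their fractional covers, but ours must also be recognizable from random balls.

## 3 Preliminaries

### 3.1 Graphs

Graphs are finite, simple, undirected, and have no isolated vertices. We write $n$ and $m$ for the numbers of vertices and edges, $N(v)$ for the neighborhood, $d(v)$ for the degree, and $\operatorname{vol}(A)=\sum_{v\in A}d(v)$. Vertices and ordered edges may carry features from a fixed finite set. A *labeling* is a map $x:V\to[q]$, and $(G,x)$ denotes $G$ with $x$ as an additional feature.

A *Max-2CSP* is given by a predicate of $x_u$, $x_v$, and the features of $u$, $v$, and $(u,v)$. Its value on $G$ is the largest fraction of ordered edges $(u,v)$ that a labeling satisfies.

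### 3.2 Computational Model

An algorithm may sample a root, sample a uniform neighbor of an obtained vertex, and inspect equalities, adjacencies, and features among obtained vertices. In the *vertex-rooted* model of [19], roots are uniform. In the *edge-rooted* model, which is our default, the root is $v$ with probability $d(v)/2m$.

**Definition 1 (Estimable Parameter).** A bounded parameter $p$ is *estimable on a class $\mathcal C$* if, for every $\epsilon>0$, some algorithm with a bounded number of queries outputs $p(G)\pm\epsilon$ with probability at least $1-\epsilon$ on every $G\in\mathcal C$.

A *pattern* on a finite set $I$ is a tree $T$ on $I\cup\{*\}$. To sample it, we place independent roots at the neighbors of $*$ and continue outward by independent random neighbors. The resulting tuple $\varphi\in V^I$ has law

$$
\mu_T(\varphi)=\prod_{i\in I}d(\varphi_i)\prod_{e\in T}c_e(\varphi),\qquad c_{*i}=\frac1{2m},\qquad c_{ij}=\frac{\mathbf 1[\varphi_i\sim\varphi_j]}{d(\varphi_i)d(\varphi_j)}. \tag{1}
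$$

The *view* of a tuple records its equalities, adjacencies, and features. Let $T_r$ be the complete $r$-ary tree of depth $r$ rooted at $*$, and let $z_r(G)$ be the law of the view under $\mu_{T_r}$. Following [19], put

$$
\operatorname{dist}(G,H)=\sum_{r\ge1}2^{-r}\,d_{TV}\big(z_r(G),z_r(H)\big).
$$

The next lemma is [19, Theorem 7] in our setting.

**Lemma 2.** A bounded parameter is estimable on $\mathcal C$ if and only if it is uniformly continuous on $\mathcal C$ with respect to $\operatorname{dist}$.

**Lemma 3.** On regular graphs, and on any class of bounded degeneracy, the vertex-rooted and edge-rooted models have the same estimable parameters.

In general, uniform roots are not enough. Add to a perfect matching on $n$ vertices either a clique or a balanced complete bipartite graph on $n^{2/3}$ vertices. Uniform roots miss the difference, but the maximum cuts contain about half and all of the edges, respectively.

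## 4 Hierarchical Graphs

A *hierarchy of depth $h$* is a sequence of partitions $\mathcal P_0,\dots,\mathcal P_h$ of $V$, each refining the next, where $\mathcal P_0$ consists of singletons and $\mathcal P_h=\{V\}$. The parts of $\mathcal P_j$ are the *clusters of level $j$*. Let $A(u,v)$ be the cluster of lowest level containing $u$ and $v$. Its level is the *level* of the pair $uv$.

**Definition 4 (Hierarchical Class).** A class $\mathcal C$ is *hierarchical* if, for every $\epsilon>0$, there are $h$ and $K$ such that every $G\in\mathcal C$ has a hierarchy of depth $h$ in which all but $\epsilon m$ edges $uv$ satisfy

$$
\operatorname{vol}(A(u,v))\le K\,d(u)\,d(v). \tag{2}
$$

The definition ignores features, and the hierarchy is never given to the algorithm.

**Intuition of the Definition.** Suppose that the half-edges of a cluster $A$ were paired at random. Then $u$ and $v$ would be joined about $d(u)d(v)/\operatorname{vol}(A)$ times. Inequality (2) thus says that almost every edge is unsurprising within its own cluster. A star, a clique, and a component of bounded size all satisfy it.

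**Proposition 5.** The following classes are hierarchical:

1. graphs with $m\ge cn^2$, for fixed $c>0$;
2. hyperfinite classes of bounded degree;
3. all unit ball graphs in a fixed dimension;
4. all $k$-nearest-neighbor graphs in a fixed dimension, with $k$ arbitrary;
5. all graphs excluding a fixed minor, and all their blow-ups with arbitrary part sizes.

## 5 Main Result

Complete proofs are in Appendix A.

### 5.1 Random Balls Determine the Achievable Labelings

**Theorem 6.** Let $\mathcal C$ be hierarchical. For all $q$ and $\epsilon>0$ there is $\delta>0$ with the following property. If $G\in\mathcal C$, $H$ is any graph, and $\operatorname{dist}(G,H)\le\delta$, then for every $y:V(H)\to[q]$ there is $x:V(G)\to[q]$ with
$$\operatorname{dist}\big((G,x),(H,y)\big)\le\epsilon .$$

The proof has two parts. First, we use the hierarchy to draw a bounded weighted sample of $G$ whose expected optimum barely exceeds that of $G$. Second, we label this sample by the conditional law of $y$ given everything that further sampling could reveal.

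The difficulty is that one tuple can be reached along many spanning trees. By (1), their probabilities differ by ratios of degrees, and large degrees cannot be observed. An identity valid in every graph shows that the particular ratios we need are observable (Lemma 17). Hence the conditional law does not depend on the spanning tree.

**Theorem 7.** Let $\mathcal C$ be hierarchical, and let $p(G,x)$ be estimable on the labeled graphs with $G\in\mathcal C$ and $x:V(G)\to[q]$. Then $\max_xp(G,x)$ and $\min_xp(G,x)$ are estimable on $\mathcal C$.

Labeled graphs over $\mathcal C$ again form a hierarchical class. The theorem therefore applies to any fixed alternation of maxima and minima.

**Relation to Existing Results.** For bounded degree, Theorem 6 gives the local–global theorem of [9, 14]. Regarding an arbitrary graph as a complete graph with edge features, Theorem 7 gives the vertex-coloring case of [18, Theorem 5.1]. Both earlier theories rest on closeness in a global metric, the edit distance or the cut distance. Such a conclusion is false here: a disjoint union of stars of size $n^{1/3}$ and one of stars of size $n^{2/3}$ have nearly the same random balls but are far apart in edit distance.

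### 5.2 Necessity for Almost Regular Graphs

**Theorem 8.** Fix $\Delta$. Let $\mathcal C$ be a class of featureless graphs in each of which the maximum degree is at most $\Delta$ times the minimum degree $D=D(G)$. The following are equivalent.

- (a) $\mathcal C$ is hierarchical.
- (b) For every $\epsilon>0$ there is $K$ such that every $G\in\mathcal C$ can be split into components with at most $KD$ vertices by deleting at most $\epsilon m$ edges.
- (c) For every finite feature set, the conclusion of Theorem 7 holds for the graphs of $\mathcal C$ with arbitrary features.
- (d) The value of every Max-2CSP is estimable on the graphs of $\mathcal C$ with arbitrary features.

Condition (b) is hyperfiniteness when $D$ is bounded, and it always holds when $D=\Omega(n)$. The theorem settles the whole range in between.

## 6 Theoretical Applications

### 6.1 Cuts, Constraints, and Communities

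**Corollary 9.** On every class in Proposition 5, the following are estimable: the value of any Max-2CSP, the maximum cut as a fraction of the edges, the fraction of edges that must be deleted to make the graph $q$-colorable, and the modularity. On minor-free graphs they are also estimable in the vertex-rooted model.

**Comparison with Existing Results.** The testers of [4, 11] distinguish a $q$-colorable minor-free graph from one that is far from $q$-colorable. Corollary 9 estimates the distance itself. To our knowledge, this is new even for Max-Cut on planar graphs of unbounded degree.

### 6.2 Size-Generalizability

**Corollary 10.** Let $\mathcal C$ be hierarchical, and fix $q$ and $\epsilon$. There are a finite set $\mathcal C_0\subseteq\mathcal C$ and a constant-query algorithm that maps each $G\in\mathcal C$ to some $G_0\in\mathcal C_0$ with the following guarantee. With probability at least $1-\epsilon$, every labeling of either graph is within distance $\epsilon$ of a labeling of the other.

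Thus one finite training set serves all local objectives with $q$ labels and a common modulus of continuity, on inputs of every size.

## 7 Conclusion

On hierarchical graphs, random balls determine the optimum over vertex labelings of every estimable objective. Among almost regular graphs, no other class has this property for all features. Our proof uses compactness, so it gives no explicit query bound, and the estimators are finite lookup tables as in [19]. We also do not settle whether the condition is necessary for arbitrary degree sequences.

## Appendix A: Complete Proofs

The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide positive constants. These may depend on the class, the accuracy, and the objective, but never on the graph.

### A.1 Lemmas 2 and 3, and Proposition 5

*Proof of Lemma 2.* An algorithm with $r$ queries can be run on the view of $T_r$. If $z_r(G)$ and $z_r(H)$ are close, then with positive probability the coupled runs agree and are both accurate. Hence $p(G)$ and $p(H)$ are close.

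Conversely, $z_r$ is a distribution on a finite set and determines $z_1,\dots,z_{r-1}$. Estimate it by repeated sampling, and output the value of $p$ on a graph of $\mathcal C$ whose $z_r$ is close to the estimate. ∎

*Proof of Lemma 3.* On regular graphs the models coincide. Suppose that every vertex set $U$ spans at most $a|U|$ edges. To obtain a uniform vertex, accept a degree-biased vertex when two of its sampled neighbors coincide. This succeeds with probability $n/2m\ge1/2a$.

For the other direction we use rejection sampling, in the spirit of [8]. Call a vertex *small* if its degree is at most $L$. All but $2am/L$ edges have a small endpoint. Boundedly many neighbor queries determine, with arbitrarily small error, whether a vertex is small and, if so, its degree.

Sample a uniform $u$ and a neighbor $v$, and reject unless $u$ is small. Accept $uv$ with probability $d(u)/2L$ if $v$ is small and $d(u)/L$ otherwise. Each edge with a small endpoint is returned with probability $1/nL$. Since $m\ge n/2$, boundedly many trials suffice. ∎

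*Proof of Proposition 5.* We start with a sufficient condition:

$(\dagger)$ For every $\epsilon$ there is $K$ such that deleting at most $\epsilon m$ edges leaves components $C$ with $\sum|C|^2\le Km$.

Under $(\dagger)$, take these components as $\mathcal P_1$, with $h=2$. An edge in $C$ with $d(u)d(v)<\operatorname{vol}(C)/L$ has an endpoint of degree below $\sqrt{\operatorname{vol}(C)/L}$. By Cauchy–Schwarz, there are at most $\sum_C|C|\sqrt{\operatorname{vol}(C)/L}\le m\sqrt{2K/L}$ such edges. So the class is hierarchical. This proves items 1 and 2.

For item 3, a randomly shifted grid of large boxes cuts at most $\epsilon m$ edges in expectation. The points of a box are covered by $O(1)$ cliques, so $s$ points in a box span $\Omega(s^2)-s/2$ edges. Since $n\le2m$, this gives $(\dagger)$.

For item 4, let the dimension be $a$. By [20], all degrees lie between $k$ and $O(k)$, and every $s$-vertex subgraph has a balanced separator of size $O(k^{1/a}s^{1-1/a})$. Separating recursively down to size $Lk$ removes $O(nL^{-1/a})$ vertices. This gives $(\dagger)$.

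For item 5, let $G$ be obtained from a minor-free graph $G_0$ by replacing each vertex $a$ with an independent set $V_a$ and each edge with a complete bipartite graph. We use the following result of [7], as stated in [11, Theorem 8]. For every $\epsilon$ there is $t$, depending only on $\epsilon$ and the excluded minor, and a random set $X\subseteq V(G_0)$ that contains each vertex with probability at least $1-\epsilon$ and induces treedepth at most $t$.

Fix an $X$ that retains all but $2\epsilon m$ edges of $G$. Fix also a rooted forest on $X$ of height at most $t$ in which every edge of $G_0[X]$ joins an ancestor to a descendant. Let $A_a$ be the union of $V_a$ and the sets $V_b$ over the descendants $b$ of $a$. These sets, padded with singletons, form a hierarchy of depth $t+1$.

Since $\sum_a\operatorname{vol}(A_a)\le2mt$, the sets $V_a$ with $\operatorname{vol}(A_a)>L\operatorname{vol}(V_a)$ meet at most $2mt/L$ edges. For any other $a$, an edge from $u\in V_a$ to $v\in A_a$ satisfies
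$$\operatorname{vol}(A(u,v))\le L|V_a|\,d(u)\le L\,d(v)\,d(u). \qquad ∎$$

### A.2 Theorem 6

Write $\pi(B)$ for the volume of a cluster $B$ divided by the volume of its parent.

#### Cleaning the hierarchy

**Lemma 11.** Let $\mathcal C$ be hierarchical and $\epsilon>0$. Every $G\in\mathcal C$ has a hierarchy of depth $h\lesssim1$ and a set of *good* edges, containing all but $\epsilon m$ edges, with the following properties.

- (H1) Every good edge satisfies $d(u)d(v)\asymp\operatorname{vol}(A(u,v))$.
- (H2) There are vertex sets $R(u,j)$ such that every good edge $uv$ of level $j$ satisfies $|N(v)\cap R(u,j)|\asymp d(v)\asymp|R(u,j)|$.
- (H3) Let $A$ be a cluster of level less than $h$. For distinct children $B,B'$ of $A$, let $P(B,B')$ be the number of good edges between them divided by $\operatorname{vol}(B)$, and put $P(B,B)=0$. Then for all $B\ne B'$ there is $\ell\lesssim1$ with $P^\ell(B,B')\gtrsim\pi(B')$.

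*Proof.* We discard edges in three stages. Each stage loses an arbitrarily small fraction of the edges.

First, discard the edges violating (2) and those with $d(u)d(v)>K\operatorname{vol}(A(u,v))$. A cluster $A$ accounts for at most $\sum_{u,v\in A}d(u)d(v)/(K\operatorname{vol}A)=\operatorname{vol}(A)/K$ edges of the second kind. Their total number is at most $2hm/K$, and we may enlarge $K$.

Second, simultaneously for all $v$ and $j$, discard the level-$j$ edges at $v$ if fewer than $\eta d(v)$ of them remain. This costs at most $2\eta hm$ edges. Let $A$ be the level-$j$ cluster of $u$, and put $R(u,j)=\{z\in A:d(z)\ge d(u)/K^2\}$. If $uv$ survives and has level $j$, then $v$ has at least $\eta d(v)$ neighbors in $R(u,j)$. Moreover, $|R(u,j)|\le K^2\operatorname{vol}(A)/d(u)\le K^3d(v)$. This is (H2), and we keep these sets unchanged below.

Third, for $j=1,\dots,h-1$ in turn, split each $A\in\mathcal P_j$ into pieces that are unions of its current children.

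- Suppose a piece has volume at least $\theta\operatorname{vol}(A)$ and has a bipartition $(X,X')$ crossed by fewer than $\gamma\min(\operatorname{vol}X,\operatorname{vol}X')$ remaining edges. Split it and discard these edges. Charging the smaller side bounds the total cost by $\gamma(1+\log_2(1/\theta))\operatorname{vol}(A)$.
- Dissolve any piece $X$ of volume less than $\theta\operatorname{vol}(A)$ into single children, and discard its level-$j$ edges. By (2), this costs at most $K\operatorname{vol}(X)^2/\operatorname{vol}(A)\le K\theta\operatorname{vol}(X)$.

Choose $\theta$ small and then $\gamma$ small. Surviving edges keep their level, and their cluster keeps at least a $\theta$ fraction of its volume. Thus (H1) and (H2) hold.

It remains to prove (H3). In a final cluster, $\pi(B)P(B,B')$ is symmetric, $P$ has row sums at most $1$, and $P(B,B')\le K\pi(B')$ by (2). Every set $X$ of children satisfies
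$$\sum_{B\in X}\pi(B)P(B,X^c)\ge\gamma\min\big(\pi(X),\pi(X^c)\big).$$

Fix $B$, and call $X$ *reached* if every $B'\in X$ has $P^\ell(B,B')\gtrsim\pi(B')$ for some $0\le\ell\lesssim1$. Put $\alpha=\gamma/2K\le1/2$. Some reached set has measure at least $\alpha$: take $\{B\}$ if $\pi(B)\ge1/2$, and $\{B':P(B,B')\ge\gamma\pi(B')/2\}$ otherwise.

If $X$ is reached and $\pi(X)\ge\alpha$, then by symmetry we may add every $B'$ with $P(B',X)\ge\gamma\alpha/2$. By the displayed inequality, this adds measure at least $\gamma\alpha\,\pi(X^c)/2$. After boundedly many rounds, $\pi(X^c)\le\alpha$. Then every $B'\notin X$ has $P(B',X)\ge\gamma-K\alpha=\gamma/2$, so one more round reaches all children. ∎

Fix such a hierarchy. For $U\subseteq V$, define
$$\nu(U)=\prod_{j<h}\ \prod_{B\in\mathcal P_j,\ B\cap U\ne\emptyset}\pi(B).$$
For a tuple, $\nu(\varphi)$ denotes $\nu$ of its image. Let $v\notin U$, and let $A$ be the lowest cluster that contains $v$ and meets $U$, with $A=V$ if $U=\emptyset$. Then

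$$
\nu(U\cup\{v\})/\nu(U)=d(v)/\operatorname{vol}(A). \tag{3}
$$

A tuple is *good for $T$* if it is injective and maps every edge of $T$ not containing $*$ to a good edge. A set $U$ is *linked* if, for every cluster $A$ of level less than $h$, the good edges inside $U\cap A$ connect $U\cap A$.

**Lemma 12.** Let $|I|\lesssim1$, and let $\varphi\in V^I$ be injective.

- (a) If $\varphi$ is good for $T$, then $\mu_T(\varphi)\lesssim\nu(\varphi)$.
- (b) Suppose that $\varphi$ has linked image and that $\varphi|_J$ is good for a pattern $S$ on $J\subseteq I$. Then $S$ extends to a pattern $T$ on $I$ for which $\varphi$ is good and $\mu_T(\varphi)/\nu(\varphi)\gtrsim\mu_S(\varphi|_J)/\nu(\varphi|_J)$.

*Proof.* (a) Add the nodes outward from $*$. A root $v$ contributes $d(v)/\operatorname{vol}(V)$ to $\mu_T$. A step from $u$ to $v$ contributes $1/d(u)\asymp d(v)/\operatorname{vol}(A(u,v))$. Both are at most a constant times the factor (3).

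(b) Cover the remaining entries one at a time. Suppose some cluster of level less than $h$ contains both covered and uncovered entries, and take such a cluster $A$ of lowest level. It contains a good edge from a covered entry $u$ to an uncovered entry $v$, which we add. By minimality, $A$ equals both $A(u,v)$ and the cluster in (3). So $\mu$ and $\nu$ change by comparable factors. If there is no such cluster, attach an uncovered entry $v$ to $*$. Both factors are then $d(v)/2m$. ∎

#### A bounded sample that does not overestimate the optimum

**Lemma 13.** For all $h,k,q,C,\epsilon$ there is $M$ with the following property. Every hierarchy of depth $h$ admits a random set $Z\subseteq V$ with $|Z|\le M$ such that $\rho(U)=\Pr[U\subseteq Z]$ satisfies:

- (S1) for every $U$, either $\rho(U)=0$ or $\nu(U)\le\rho(U)\le M\nu(U)$;
- (S2) the sets with $|U|\le k$ and $\rho(U)=0$ have total $\nu$-mass at most $\epsilon$;
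- (S3) for all functions $F_U:[q]^U\to[0,C\nu(U)]$, indexed by $1\le|U|\le k$,
$$\mathbb E\max_x\sum_{U\subseteq Z}\frac{F_U(x)}{\rho(U)}\le\max_x\sum_UF_U(x)+\epsilon .$$

*Proof.* We use induction on $h$, allowing arbitrary positive vertex weights in place of degrees. For $h=0$ there is one vertex, and we take $Z=V$.

Let $h\ge1$. The level-1 clusters carry a hierarchy of depth $h-1$ with its own function $\nu'$. If $U'$ denotes the set of level-1 clusters meeting $U$, then $\nu(U)=\nu'(U')\prod_{v\in U}\pi(v)$. The products $\prod_{v\in U}\pi(v)$, over all subsets $U$ of $k$ given level-1 clusters, sum to at most $e^k$. In particular, $\sum_{|U|\le k}\nu(U)\lesssim1$.

*Sampling the lowest level.* Let $b$ be a large integer, and put $p_v=\min(1,b\pi(v))$. Call $v$ *light* if $p_v<1$. Pack each level-1 cluster into at most $2b+1$ groups with $\sum p_v\le1$. Independently in each group, choose at most one vertex, choosing $v$ with probability $p_v$. Let $Y$ be the chosen set, $\xi_v=\mathbf 1[v\in Y]/p_v$, and $\xi_U=\prod_{v\in U}\xi_v$. We claim that, for large $b$,

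$$
\mathbb E\max_x\sum_U\xi_UF_U(x)\le\max_x\sum_UF_U(x)+\epsilon/2. \tag{4}
$$

In proving (4), hidden constants depend only on $h,k,q,C$. A group of light vertices has $\pi$-mass at most $1/b$. By (3), the sets of size at most $k$ with two vertices in one group have $\nu$-mass $O(1/b)$.

Assign the light groups to $t$ classes. For a suitable assignment, found by choosing one at random, the sets with two light vertices in one class have $\nu$-mass $O(1/t+1/b)$. Drop their terms. Since $\mathbb E\xi_U\le1$ and $F_U\ge0$, this costs $O(1/t+1/b)$ in (4).

Now replace the weights $1$ by $\xi_w$, one class $W$ at a time. Condition on the current weights $a_v\in\{1,\xi_v\}$ outside $W$, and put
$$f_{w,c}(x)=\sum_{U\cap W=\emptyset}a_U\,F_{U\cup\{w\}}(x|_U,c).$$
No term contains two vertices of $W$, so their labels can be optimized separately. With independent random signs $\sigma_w$, the expected increase of the optimum is therefore at most
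$$
\mathbb E\max_x\sum_{w\in W}(\xi_w-1)\max_cf_{w,c}(x)\le2\,\mathbb E\max_x\sum_{w}\sigma_w\xi_w\max_cf_{w,c}(x)\le2\sum_c\mathbb E\max_x\sum_w\sigma_w\xi_wf_{w,c}(x).
$$
The first inequality is symmetrization over the independent groups, each of which has at most one nonzero $\xi_w$. The second follows from $\max(f,g)=(f+g+|f-g|)/2$ and the contraction inequality $\mathbb E\max_x\sum\sigma_w|g_w(x)|\le\mathbb E\max_x\sum\sigma_wg_w(x)$ [17, Chapter 4].

The last expression is at most
$$2\sum_Ua_U\sum_{A\in\mathcal P_1}\ \sum_{x|_U,\,c}\ \mathbb E\Big|\sum_{w\in W\cap A}\sigma_w\xi_wF_{U\cup\{w\}}(x|_U,c)\Big| .$$
Put $\nu(U;A)=\nu'(U'\cup\{A\})\prod_{v\in U}\pi(v)$, so that $F_{U\cup\{w\}}\le C\nu(U;A)\pi(w)$. The innermost sum has second moment at most
$$C^2\nu(U;A)^2\sum_{w\in W\cap A}\pi(w)^2/p_w\le C^2\nu(U;A)^2/b.$$
Grouping by $U'\cup\{A\}$ shows that $\sum_{|U|<k,\,A}\nu(U;A)\lesssim1$. Also $\mathbb Ea_U\le1$. So each class costs $O(b^{-1/2})$, and the total error is $O(1/t+t/\sqrt b)$. Choosing $t$ and then $b$ proves (4).

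*The induction step.* Given $Y$, regard each level-1 cluster as one vertex, whose label lists the labels of its at most $2b+1$ chosen vertices. Collect the terms $\xi_UF_U$ with the same $U'$ into one term $F'_{U'}$. Every level-1 cluster $A$ has $\sum_{v\in A}\xi_v\pi(v)\le1+(2b+1)/b\le4$. Hence $F'_{U'}\le Ce^{4k}\nu'(U')$.

Let $Z'$, independent of $Y$, be given by induction with parameters $(h-1,k,q^{2b+1},Ce^{4k},\epsilon e^{-k}/2)$. Let $Z$ consist of the vertices of $Y$ in the clusters of $Z'$. Then $\rho(U)=\rho'(U')\prod_{v\in U}p_v$, unless $U$ has two vertices in one group, in which case $\rho(U)=0$. Property (S1) follows from $\pi(v)\le p_v\le b\pi(v)$. The mass in (S2) is at most $O(1/b)+\epsilon/2$. Property (S3) follows from (4) and the induction hypothesis. ∎

**Lemma 14.** The set $Z$ can be enlarged to a random linked set $Z^+$ with $|Z^+|\lesssim1$ and $\Pr[Z^+=U]\lesssim\nu(U)$ for all $U$.

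*Proof.* To *draw* from a cluster is to add one of its vertices, chosen proportionally to degree. Process the levels $j=h-1,\dots,1$. In each $A\in\mathcal P_j$, join every two children $B,B'$ that meet the current set, as follows.

Take $\ell$ from (H3). Draw $u_0$ from $B$. For $0<i<\ell$, draw $v_i$ from $A$ and then $u_i$ from the child containing $v_i$. Finally, draw $v_\ell$ from $B'$. Condition on all pairs $u_{i-1}v_i$ being good edges of level $j$. By (H1), this event has probability $\asymp P^\ell(B,B')/\pi(B')\gtrsim1$.

After level $j$ is processed, the children of $A$ that the set meets are connected to each other by good edges within the set. Later steps meet no new child of $A$. By induction from the bottom, the final set is linked.

Every draw is from a cluster that meets the current set $U$. By (3), it adds a specified new vertex $v$ with probability at most $\nu(U\cup\{v\})/\nu(U)$. The conditionings cost a bounded factor, and each final set arises from boundedly many histories. Together with (S1), this gives the bound. ∎

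#### Moving labels from $H$ to $G$

Fix a pattern $T_0$ with $k$ nodes and a real function $\Psi$ of the views of labeled tuples. Let $\operatorname{opt}(G)=\max_x\mathbb E_{\mu_{T_0}}\Psi$, where the view is taken in $(G,x)$.

**Proposition 15.** If $\mathcal C$ is hierarchical, $G_i\in\mathcal C$, and $\operatorname{dist}(G_i,H_i)\to0$, then $\limsup_i\big(\operatorname{opt}(H_i)-\operatorname{opt}(G_i)\big)\le0$.

We prepare the proof with some definitions and two lemmas. Assume $0\le\Psi\le1$, fix $\epsilon>0$, and apply Lemma 11 to each $G_i$.

An *experiment* extends a tuple $\varphi$ by a fixed finite sequence of steps. Each step appends either a fresh root or a random neighbor of a prescribed earlier entry. An *observable* is the expectation of a function of the resulting view, regarded as a function of $\varphi$. Observables are defined in all graphs at once and have three immediate properties.

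- They form an algebra, since experiments can be run independently.
- The $\mu_T$-conditional expectation of an observable, given the entries on a subtree containing $*$, is an observable.
- The $\mu_T$-mean of an observable is a fixed linear function of some $z_r$.

The *type* $\Theta(\varphi)\in[0,1]^{\mathbb N}$ lists the probabilities of all views in all experiments.

Fix a nonprincipal ultrafilter. Let $\mathbf G$ and $\mathbf H$ be the ultraproducts of the two sequences, with the Loeb measures $\mu_T$ (see [10]). Bounded quantities are replaced by their ultralimits. For each $T$, the type has the same law in $\mathbf G$ and $\mathbf H$, because all joint moments agree.

Let $y$ be the ultraproduct of optimal labelings of the $H_i$. Let $\kappa_T(\cdot\mid\theta)$ be a Borel version of the conditional law of $y\circ\varphi$ given $\Theta(\varphi)=\theta$, under $\mu_T$ in $\mathbf H$. An identity between Borel functions of the type holds almost everywhere in $\mathbf G$ if it does in $\mathbf H$.

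**Lemma 16.** Let $\iota$ embed a pattern $S$ in a pattern $T$, fixing $*$. For $\mu_T$-almost every $\varphi$, the marginal of $\kappa_T(\cdot\mid\Theta(\varphi))$ along $\iota$ is $\kappa_S(\cdot\mid\Theta(\varphi\circ\iota))$.

*Proof.* Work in $\mathbf H$, and put $g=\mathbf 1[y\circ\varphi\circ\iota=a]-\kappa_S(a\mid\Theta(\varphi\circ\iota))$. For an observable $F$, let $F^*$ be its conditional expectation given $\varphi\circ\iota$. Since $F^*$ is a function of $\Theta(\varphi\circ\iota)$, we have $\mathbb E[Fg]=\mathbb E[F^*g]=0$. The observables form an algebra that generates the $\sigma$-algebra of the type. Hence $\mathbb E[g\mid\Theta(\varphi)]=0$. ∎

Call $T$ *dominant* for a tuple $\varphi$ of $\mathbf G$ if $\varphi$ is good for $T$ and $\mu_T(\varphi)/\nu(\varphi)$ has a positive ultralimit.

**Lemma 17.** Let $T$ and $T'=T-f+e$ be patterns. For $\mu_T$-almost every $\varphi$ in $\mathbf G$ for which both are dominant, $\kappa_T(\cdot\mid\Theta(\varphi))=\kappa_{T'}(\cdot\mid\Theta(\varphi))$.

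*Proof.* Let $Q$ be the component of $T-f$ that does not contain $*$. Write $e=st$ and $f=s't'$ with $t,t'\in Q$. In any finite graph, for $\chi\in V^Q$, put
$$w(\chi)=\prod_{i\in Q}d(\chi_i)\prod_{g\in E(Q)}c_g(\chi),\qquad a_e(\varphi,\chi)=\mathbf 1[\varphi_s\sim\chi_t]\,\frac{|N(\varphi_t)\cap N(\chi_t)|}{d(\chi_t)},$$
with $a_e=1$ if $s=*$. Define $a_f$ in the same way, and let
$$\Xi(\varphi)=\sum_\chi w(\chi)\,a_e(\varphi,\chi)\,a_f(\varphi,\chi),\qquad O_e=c_e\,\Xi,\qquad O_f=c_f\,\Xi .$$
By (1), every graph satisfies

$$
\mu_T\,O_e=\mu_{T'}\,O_f. \tag{5}
$$

*Both $O_e$ and $O_f$ are observables.* Let $\chi$ be a fresh sample of $Q$, attached through $f$. If $s'\ne*$, its law is $w(\chi)\mathbf 1[\varphi_{s'}\sim\chi_{t'}]/(d(\varphi_{s'})d(\chi_{t'}))$. Therefore

$$
O_f(\varphi)=\mathbf 1[\varphi_{s'}\sim\varphi_{t'}]\ \mathbb E_\chi\Big[\frac{|N(\varphi_{t'})\cap N(\chi_{t'})|}{d(\varphi_{t'})}\,a_e(\varphi,\chi)\Big]. \tag{6}
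$$

If $s'=*$, then $O_f=\mathbb E_\chi a_e$. Each ratio $|N(u)\cap N(v)|/d(u)$ is the probability that a random neighbor of $u$ is adjacent to $v$. So $O_f$ is an observable, and by symmetry so is $O_e$.

In $\mathbf H$, the measure (5) has a density depending only on the type with respect to both $\mu_T$ and $\mu_{T'}$. Its conditional law of labels given the type therefore equals both $\kappa_T$ and $\kappa_{T'}$. Thus $\kappa_T=\kappa_{T'}$ holds $\mu_T$-almost everywhere on $\{O_e>0\}$.

When both patterns are dominant, $c_e/c_f=\mu_{T'}/\mu_T$ has a positive ultralimit by Lemma 12(a). It remains to show that $O_f>0$ almost everywhere on these tuples.

*Positivity.* Work in a finite $G_i$ under $\mu_T$. Condition on the entries outside $Q$, and fix levels $j,j'$. Let $\mathcal B$ be the set of $\chi\in V^Q$ that map $e$ and $f$ to good edges of levels $j$ and $j'$.

Give $R(\varphi_s,j)\times R(\varphi_{s'},j')$ the uniform probability measure. Let $u_\chi$ be the indicator of $N(\chi_t)\times N(\chi_{t'})$ on this space. For an edge containing $*$, omit the corresponding condition and factor.

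By (H2), $u_\chi$ has mean $\gtrsim1$ for $\chi\in\mathcal B$. Also by (H2), the integrand defining $O_f$ is $\gtrsim\langle u_{\varphi|_Q},u_\chi\rangle$ whenever $\varphi|_Q,\chi\in\mathcal B$. Let $\beta$ be the conditional probability of $\mathcal B_\delta=\mathcal B\cap\{O_f<\delta\}$. The tuples $\varphi|_Q$ and $\chi$ are conditionally independent with the same law, so
$$\delta\beta\ \ge\ \mathbb E[\mathbf 1_{\mathcal B_\delta}O_f]\ \gtrsim\ \big\|\mathbb E[\mathbf 1_{\mathcal B_\delta}(\chi)\,u_\chi]\big\|_2^2\ \gtrsim\ \beta^2 .$$
Hence $\beta\lesssim\delta$. Sum over $j,j'$, pass to the ultralimit, and let $\delta\to0$. ∎

*Proof of Proposition 15.* We first remove repeated vertices. Order the nodes of $T_0$ with parents first, and split the expectation according to which entries coincide. In each case, the first occurrences form a pattern $S$, in which each node is attached to the first occurrence of its parent. Every other node contributes the probability that a prescribed step hits a prescribed entry, which is an observable. So in every graph the objective equals
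$$\sum_{S\in\mathcal S}\mathbb E_{\mu_S}\Psi_S(\varphi,x\circ\varphi).$$
Here $\mathcal S$ is a fixed finite list, and each $\Psi_S(\cdot,a)$ is a $[0,1]$-valued observable that vanishes on non-injective tuples. With $g_S(\theta)=\sum_a\kappa_S(a\mid\theta)\Psi_S(\theta,a)$, we obtain

$$
\lim\operatorname{opt}(H_i)=\sum_S\mathbb E_{\mu_S}\,g_S(\Theta). \tag{7}
$$

The right side may be computed in $\mathbf G$.

In $G_i$, let $F_U(x)$ be the sum of $\mu_S(\varphi)\Psi_S(\varphi,x\circ\varphi)$ over all $S$ and all $\varphi$ that are good for $S$ and have image $U$. By Lemma 12(a), $F_U\lesssim\nu(U)$. Apply Lemma 13 with a sufficiently small error, and then Lemma 14. Enumerate $Z^+$ as an injective tuple $\Phi$.

For an injection $\iota$ from the nodes of $S$ to the indices of $\Phi$, put
$$\lambda_{S,\iota}=\mu_S(\Phi\circ\iota)/\rho(\operatorname{im}\Phi\circ\iota)$$
if $\Phi\circ\iota$ is good for $S$ and lies in $Z$. Put $\lambda_{S,\iota}=0$ otherwise. By (S1), a nonzero weight satisfies $\lambda_{S,\iota}\le\mu_S(\Phi\circ\iota)/\nu(\Phi\circ\iota)\lesssim1$. By (S3),

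$$
\mathbb E\max_a\sum_{S,\iota}\lambda_{S,\iota}\Psi_S(\Phi\circ\iota,a\circ\iota)\le\operatorname{opt}(G_i)+\epsilon, \tag{8}
$$

where $a$ ranges over the labelings of the indices of $\Phi$.

The measure $\mathbb E\sum_\iota\lambda_{S,\iota}\delta_{\Phi\circ\iota}$ is exactly $\mu_S$ restricted to the good tuples with $\rho>0$. Each edge of $S$ not containing $*$ is mapped to a uniform edge of $G_i$. Together with (S2) and Lemma 12(a), this shows that the omitted injective tuples have $\mu_S$-mass at most $(k+1)\epsilon$.

Pass to the ultraproduct. We have $\Pr[\Phi=\varphi]\lesssim\nu(\varphi)$. So any $\mu_T$-almost sure statement holds almost surely for $\Phi$ on the event that $T$ is dominant for $\Phi$. Only finitely many patterns are involved, so we may apply Lemmas 16 and 17 to all of them at once.

All dominant patterns give the same law $\kappa_T(\cdot\mid\Theta(\Phi))$. Indeed, let $T\ne T'$ be dominant. By the symmetric exchange property of spanning trees, there are $e\in T'\setminus T$ and $f\in T\setminus T'$ such that $T-f+e$ and $T'-e+f$ are trees. The tuple $\Phi$ is good for both, and by (1) the product of their weights is $\mu_T(\Phi)\mu_{T'}(\Phi)$. By Lemma 12(a), both are dominant. Now use Lemma 17 and induction on $|T\setminus T'|$. Call the common law $\kappa$.

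If $\lambda_{S,\iota}$ has a positive ultralimit, then Lemma 12(b) extends $\iota(S)$ to a dominant pattern. By Lemma 16, the marginal of $\kappa$ along $\iota$ is $\kappa_S(\cdot\mid\Theta(\Phi\circ\iota))$. Bound the maximum in (8) from below by the average over $a\sim\kappa$. Using (7), we get
$$
\lim\operatorname{opt}(G_i)+\epsilon\ \ge\ \mathbb E\sum_{S,\iota}\lambda_{S,\iota}\,g_S(\Theta(\Phi\circ\iota))\ \ge\ \lim\operatorname{opt}(H_i)-|\mathcal S|(k+1)\epsilon .
$$
Since $\epsilon$ and the ultrafilter were arbitrary, the proposition follows. ∎

*Proof of Theorem 6.* Suppose that $(G_i,H_i,y_i)$ are counterexamples with $\operatorname{dist}(G_i,H_i)\to0$. Choose $r$ with $2^{-r}<\epsilon/2$, and pass to a subsequence on which $z_r(H_i,y_i)\to z$.

Let $T_0$ consist of two copies of $T_r$ sharing $*$, with views $o$ and $o'$. Put $\Psi=-\langle\delta_o-z,\delta_{o'}-z\rangle$. By independence, the objective on $(G,x)$ is $-\|z_r(G,x)-z\|_2^2$. Thus $\operatorname{opt}(H_i)\to0$, and Proposition 15 gives labelings $x_i$ with $z_r(G_i,x_i)\to z$. Then $\operatorname{dist}((G_i,x_i),(H_i,y_i))\le\epsilon$ for large $i$, a contradiction. ∎

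### A.3 Theorem 7 and the Applications

*Proof of Theorem 7.* By Lemma 2, $p$ is uniformly continuous. Apply Theorem 6 in both directions to two nearby graphs of $\mathcal C$. This shows that $\max_xp$ and $\min_xp$ are uniformly continuous on $\mathcal C$. Now apply Lemma 2 again. ∎

*Proof of Corollary 9.* The fraction of satisfied edges under a given labeling is estimable by sampling. So Theorem 7 covers Max-2CSPs, including the cut and coloring problems.

The modularity of a partition $x$ is $\Pr[x_u=x_v]-\Pr[x_{u'}=x_{v'}]$, where $uv$ is a random edge and $u',v'$ are independent roots. This is estimable for a fixed number $q$ of labels. Merging the parts of an optimal partition at random into $q$ classes retains a $1-1/q$ fraction of its modularity in expectation [6]. So the modularity is a uniform limit of estimable parameters, and hence is estimable.

The last assertion follows from Lemma 3, since minor-free classes have bounded degeneracy. ∎

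*Proof of Corollary 10.* Each $z_r$ lies in a finite-dimensional simplex, so $\mathcal C$ is totally bounded. Take $\delta$ from Theorem 6, and let $\mathcal C_0$ be a finite $\delta/2$-net. By sampling, find a member within distance $\delta$ of $G$. Then apply Theorem 6 in both directions. ∎

### A.4 Theorem 8

Since $m\ge nD/2$, condition (b) implies $(\dagger)$ and hence (a). Theorem 7 gives (a)⇒(c), and (c)⇒(d) is immediate. We prove that (d) fails when (b) fails.

In that case there are $\epsilon\in(0,1)$ and graphs $G_i\in\mathcal C$ such that deleting at most $\epsilon m$ edges from $G_i$ always leaves a component with more than $iD$ vertices. Asymptotic notation refers to $i\to\infty$.

Along a subsequence, we construct two random instances of one Max-2CSP on $G_i$. Both encode a linear system, as in [3]. In the *planted* instance, the right-hand sides come from a uniformly random solution, so the value is $1$. In the *null* instance, they are independent and uniform. It suffices to show two things: the null value is $1-\Omega(1)$ with high probability, and for each fixed pattern the two laws of the view differ by $o(1)$.

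A *$\gamma$-spot* is a subgraph with between $2$ and $2\Delta D$ vertices in which every set $X$ of at most half the vertices sends at least $\gamma D|X|$ edges to the rest. In particular, its minimum degree is at least $\gamma D$.

For every $\beta>0$ there is $\gamma>0$ such that every graph with at most $2\Delta D$ vertices and at least $\beta D^2$ edges contains a $\gamma$-spot. Indeed, if there is no spot, split along violating cuts until all pieces are single vertices or have fewer than $\theta D$ vertices. Charging the smaller sides shows that the graph has at most $2\Delta D^2\big(\gamma(1+\log_2(2\Delta/\theta))+\theta\big)$ edges. This is less than $\beta D^2$ for suitable $\theta$ and $\gamma$.

For each $i$ and $\gamma$, take a maximal family of edge-disjoint $\gamma$-spots, and let $L$ be the set of leftover edges.

**Case 1: for every $\gamma$, infinitely many $i$ have $|L|\ge\epsilon m/4$.** Pass to such a subsequence with $\gamma\to0$. A single edge is a spot when $\gamma D\le1$, so $D\to\infty$. Moreover, any $2\Delta D$ vertices span $o(D^2)$ edges of $L$.

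Impose $x_u+x_v=b_{uv}\pmod2$ on each $uv\in L$. Since $|L|/n\to\infty$, a union bound shows that with high probability every labeling of the null instance violates at least $|L|/3$ equations.

A sample of a fixed pattern $T$ is injective with probability $1-o(1)$. Consider two nonadjacent nodes of $T$.

- Suppose they lie in one component of $T-*$. By (1), given the interior of the path between them, their entries are independent uniform neighbors of given vertices. So they are joined in $L$ with probability $o(1)$.
- Otherwise their entries are independent, and are adjacent with probability $O(D/n)=o(1)$.

Thus the observed equations form a forest with high probability. On a forest, the right-hand sides are uniform in both instances.

**Case 2: some fixed $\gamma$ has $|L|<\epsilon m/4$ for all large $i$.** Each vertex lies in at most $\Delta/\gamma$ spots, and there are $\Theta(n/D)$ spots.

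Suppose each spot has a variable over a fixed alphabet, and each vertex imposes a constraint on the variables of its own spots. We encode this as a Max-2CSP. The label of a vertex lists a value for each of its spots. The predicate on $(u,v)$ checks the constraint of $u$. If $uv$ belongs to a spot, it also checks that $u$ and $v$ give that spot the same value. A finite feature set describes these checks.

Suppose a labeling violates $o(m)$ ordered edges. Then $o(n)$ vertices violate their own constraint. By the expansion of spots, $o(n)$ vertices disagree with the most frequent value in one of their spots. So the most frequent values violate only $o(n)$ vertex constraints. It therefore suffices that every assignment to the spots violates $\Omega(n)$ vertex constraints of the null instance.

Call a vertex *$\delta$-thin* if it lies in two spots that share at most $\delta D$ vertices. Put $\epsilon'=\epsilon/8\Delta$.

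**Case 2a: for every $\delta$, infinitely many $i$ have at least $\epsilon'n$ vertices that are $\delta$-thin.** Pass to such a subsequence with $\delta\to0$, so that $D\to\infty$. Each thin vertex $v$ selects two such spots $S,S'$ and imposes $x_S+x_{S'}=b_v\pmod2$. There are $o(n)$ variables, so with high probability every assignment violates a third of the null equations.

A newly sampled vertex closes a cycle of equations only if it lies in an intersection, of size at most $\delta D$, of two spots that contain earlier sampled vertices. This has probability $O(\delta)$. So the observed equations again form a forest with high probability.

**Case 2b: some fixed $\delta$ gives fewer than $\epsilon'n$ thin vertices for all large $i$.** Let $\Gamma$ be the graph on the spots in which two spots are adjacent if they share more than $\delta D$ vertices. It has bounded degree. Put $k=i/2\Delta$.

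There is a constant $\alpha>0$ such that deleting any $\alpha|\Gamma|$ spots leaves a component of $\Gamma$ with more than $k$ spots. Otherwise, delete $L$, the edges at thin vertices, and the edges of the deleted spots. For small $\alpha$ these are at most $\epsilon m$ edges. Every remaining component of $G_i$ has at most $2\Delta Dk=iD$ vertices, a contradiction.

While possible, remove from $\Gamma$ a nonempty set $X$ of at most $k$ spots with at most $\alpha|X|/2$ outside neighbors, together with these neighbors. At most $\alpha|\Gamma|/2$ spots are removed as neighbors. By the previous paragraph, the remaining graph $\Gamma'$ has $n'>\alpha|\Gamma|/2$ spots. Its small sets expand. Hence there is a constant $r$ such that, for every set $X$ of at most $k/10$ spots, the $r$-balls around $X$ in $\Gamma'$ cover at least $10|X|$ spots.

Give each spot of $\Gamma'$ an unknown in $\mathbb F_p$ and two independent uniformly random linear forms in the unknowns of its $r$-ball. A minimal dependent family of forms is connected under overlap of balls. At most $C^s$ connected families of size $s$ contain a given form, where $C$ does not depend on $p$.

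For $s\le k/10$, the balls of such a family cover at least $5s$ unknowns. A fixed combination with all coefficients nonzero therefore vanishes with probability at most $p^{-5s}$. So a given form lies in a minimal dependent family of size at most $k/10$ with probability at most $\sum_{s\ge1}C^sp^{-4s}$. This is at most $1/4$ for a large fixed prime $p>2^8$. Hence we can fix at least $3n'/2$ forms among which every family of at most $k/10$ is independent.

Use these forms as the equations. In the null system, some assignment satisfies five sixths of them with probability at most $p^{n'}\,2^{2n'}\,p^{-5n'/4}=o(1)$.

Let the variable of a spot of $\Gamma'$ be a table of values for the unknowns in its $r$-ball. Every vertex of the spot checks that this table satisfies the spot's equations. Every vertex in two adjacent spots of $\Gamma'$ checks that their tables agree where both are defined.

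A failed check fails at $\Omega(D)$ vertices, and each vertex performs $O(1)$ checks. So $o(n)$ violated vertex constraints give $o(n')$ failed checks. Now read each unknown from the table of its own spot. This satisfies the equations of every spot with no failed check in its $r$-ball, hence all but $o(n')$ equations. With high probability this is impossible in the null instance.

Finally, a sample reveals $O(1)$ right-hand sides. Since $k\to\infty$, they are jointly uniform in both instances. ∎
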